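\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsmath,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}[lemma]
\newenvironment{proof}{\begin{trivlist}\item\noindent{\sc Proof.}}{\hfill$\Box$\end{trivlist}}
\newenvironment{proof-of-claim}{\begin{trivlist}\item\noindent{\sc Proof of Claim.}}{\hfill$\boxtimes$\end{trivlist}}
\renewcommand{\phi}{\varphi}
\newcommand{\DF}{{\sf DF}}
\newcommand{\GF}{{\sf GF}}
\newcommand{\GDF}{{\sf GDF}}
\newcommand{\Ord}{{\sf Ord}}
\newcommand{\Piv}{\mathrm{Piv}}
\newcommand{\pred}{\mathrm{pred}}

\begin{document}

\begin{frontmatter}
\title{The Complexity of Ordering Agents to Avoid Responsibility Gap and Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Who is responsible for a harmful collective decision depends on the order in which the agents act. Jiang and Naumov determined the complexity of verifying a given order. This article studies whether a suitable order exists. For constraints given by Boolean formulae, the problem is $\Sigma_4$-complete for gap-free orders and $\Sigma_3$-complete for diffusion-free and for gap-and-diffusion-free orders. It is $\Sigma_{2d+2}$-complete if the gap may be closed by higher-order responsibility up to a fixed degree $d$. With two actions per agent, all these problems are $\Sigma_2$-complete and verification is coNP-complete. For constraints given by tables with $N$ entries, the existence of a diffusion-free or a gap-and-diffusion-free order is decidable in time $O(N\log^3N)$, while the existence of a gap-free order is not decidable in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$.
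\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Motivation}

When people and software make a decision together, one would like every harmful outcome to be traceable to exactly one of them. This can fail in two ways. There is a {\em responsibility gap} if nobody is responsible for the harm, and there is {\em diffusion of responsibility} if several agents are. The designer of the process often cannot change which combinations of actions are harmful. What the designer can change is who acts first.

Jiang and Naumov~\cite{jn25} showed by examples that one order can remove both defects, that another can replace a gap with diffusion, and that sometimes no order helps. They then studied the verification of a {\em given} order. When the permitted combinations of actions are described by a Boolean formula, they proved that diffusion-freeness is $\Pi_2$-complete, that gap-freeness is $\Pi_3$-complete, and that the conjunction of the two is only $\Pi_2$-complete. They left the design of mechanisms for future work.

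Related works treat other aspects of design. Naumov and Tao~\cite{nt25gap,nt25diff} connected the absence of gaps and of diffusion with ``elected dictatorships''. Mohsen and Naumov~\cite{mn26} gave a polynomial-time algorithm that redistributes control over the nodes of an explicit graph so that enough agents are responsible for every harm. In the current article, each agent keeps her own actions and only the order is chosen.

\subsection{Counterfactual Responsibility and Decision Order}

Suppose that a power line is switched off for repairs if and only if both an operator and a crew chief approve. An engineer decides whether to start a backup generator. If the line is off and the generator is idle, there is a blackout. If the line is on and the generator runs, there is an overload. As in~\cite{jn25}, an agent is {\em (counterfactually) responsible} for harm if, at her turn, she had an action that would have excluded harm whatever the later agents did.

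Let the engineer act first. If she starts the generator and the operator refuses, then there is an overload that nobody could have excluded alone. If she does not start it and both others approve, then both are responsible for the blackout. This order has a gap as well as diffusion.

Now let the order be operator, engineer, chief. After a refusal by the operator, the engineer alone determines whether harm occurs. After an approval, the chief does. Hence, exactly one agent is responsible for any harm. This example will be a building block of our lower bounds.

\subsection{Higher-Order Responsibility}

An agent who could not exclude the harm might still have been able to exclude the gap. She then bears responsibility of degree two, and the definition can be iterated. Such higher-order responsibility was introduced by Shi~\cite{s24}. Jiang and Naumov~\cite{jn26} proved that, for a given order, it is $\Pi_{2d+1}$-complete to decide whether responsibility up to degree $d$ leaves no gap. We treat every fixed $d$. The ordinary gap is the case $d=1$.

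\subsection{Contribution and Outline}

Table~\ref{results} lists the results. The number of agents is part of the input, and the order is chosen before anyone acts.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lccccc}
\toprule
&\multicolumn{2}{c}{formula}&\multicolumn{2}{c}{formula, two actions}&table of size $N$\\
&verify&order&verify&order&order\\
\midrule
no diffusion&$\Pi_2$~\cite{jn25}&$\Sigma_3$&coNP&$\Sigma_2$&$O(N\log^3N)$\\
no gap, no diffusion&$\Pi_2$~\cite{jn25}&$\Sigma_3$&coNP&$\Sigma_2$&$O(N\log^3N)$\\
no gap&$\Pi_3$~\cite{jn25}&$\Sigma_4$&coNP&$\Sigma_2$&not in P$^*$\\
no gap of degree $d$&$\Pi_{2d+1}$~\cite{jn26}&$\Sigma_{2d+2}$&coNP&$\Sigma_2$&not in P$^*$\\
\bottomrule
\end{tabular}
\caption{Verifying an order and deciding whether one exists. Each class is a completeness result. The starred entries assume $\mathrm{FPT}\ne\mathrm{W}[1]$. Entries without a citation are proved here.}
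\label{results}
\end{table}

For formulae, choosing the order raises the complexity by exactly one level of the polynomial hierarchy. The main obstacle in the proof is that a reduction cannot assume that its auxiliary agents act where they are meant to.

For tables, the simplification found in~\cite{jn25} becomes much larger. Requiring {\em exactly one} responsible agent gives a near-linear problem, because diffusion can always be detected from two neighbouring action profiles and their neighbours. Requiring {\em at least one} does not. Trying all orders takes time $N^{\log\log N+O(1)}$, and we show that any saving in the leading constant of this exponent transfers to the satisfiability problem for CNF formulae of unbounded width.

The closest result to the last one is the lower bound of Kim and Gon\c{c}alves~\cite{kg12} for permutation constraint satisfaction, from which we borrow the use of marker elements. Their bound assumes the Exponential Time Hypothesis. That hypothesis has recently been challenged (see the discussion in~\cite{j26}), and we do not use it. To handle wide clauses, we treat the set of agents who have already acted as a write-once memory, an idea due to Rivest and Shamir~\cite{rs82} in coding theory.

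Sections~\ref{setting} and~\ref{ranks} contain definitions and basic facts. Section~\ref{local} gives the local description of diffusion and the algorithms. Section~\ref{combining} shows how to combine constraints. Sections~\ref{symbolic} and~\ref{tables} prove the lower bounds for formulae and tables.

\section{Technical Results}

\subsection{Formal Setting}\label{setting}

\begin{definition}
A {\bf\em constraint} consists of a finite set of agents, a finite set of at least two actions for each agent, and a function $f$ from action profiles to $\{0,1\}$. A profile $s$ is a {\bf\em violation} if $f(s)=0$. The set of violations is $B_f$. A {\bf\em mechanism} is a pair $(f,\prec)$, where $\prec$ is a linear order on the agents.
\end{definition}

In the {\em symbolic} representation of~\cite{jn25}, the agents control disjoint sets of Boolean variables, an action is a valuation of the agent's variables, and $f$ is a Boolean formula. An agent is {\em binary} if she controls one variable. We use the same letter for a binary agent and her variable. A symbolic input has {\em few actions} if each agent has at most as many actions as the length of the input.

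In the {\em table} representation, all $N$ values of $f$ are listed. The number $n$ of agents is then at most $\log N$. Logarithms are binary.

\begin{definition}
In a mechanism, agent $a$ {\bf\em can avoid} a set $X$ of profiles at a profile $s$ if she has an action $\alpha$ such that no profile in $X$ both agrees with $s$ on the agents before $a$ and assigns $\alpha$ to $a$. Let
$$G(X)=\{s\in X\mid \text{no agent can avoid $X$ at $s$}\}.$$
An agent is {\bf\em responsible} at a violation $s$ if she can avoid $B_f$ at $s$.
\end{definition}

\begin{definition}
Set $\DF$ contains the mechanisms with at most one responsible agent at each violation. For $d\ge1$, set $\GF^d$ contains the mechanisms with $G^d(B_f)=\varnothing$. Let $\GF=\GF^1$ and $\GDF=\GF\cap\DF$. For a set ${\sf P}$ of mechanisms, let
$$\Ord({\sf P})=\{f\mid (f,\prec)\in{\sf P}\text{ for some order }\prec\}.$$
\end{definition}

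The sets $\DF$, $\GF$, and $\GDF$ are those of~\cite{jn25}, and $\GF^d$ is that of~\cite{jn26}. Throughout, $d\ge1$ is a constant.

The following facts are immediate from the definitions. Operator $G$ is monotone and $G(X)\subseteq X$, so $\GF\subseteq\GF^d$. An agent on whose action $f$ does not depend can be deleted without affecting membership in any of these sets. When a constraint involves only some of the agents, $\prec$ denotes the induced order on them.

An agent is {\em pivotal} at $s$ if the value of $f$ can be changed by changing her action alone. Let $\Piv(s)$ be the set of such agents. It does not depend on the order. Every responsible agent is pivotal.

\subsection{Nodes and Ranks}\label{ranks}

A {\em node} assigns actions to an initial segment of the order. The nodes form a tree whose leaves are the profiles. A node is {\em safe} if none of its completions is a violation, {\em doomed} if all of them are, and {\em open} otherwise. Thus, an agent is responsible at a violation exactly when the node at which she acts has a safe child.

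For a node $u$, let $B_u$ be the set of violations of the mechanism that remains after $u$. The {\em rank} $\rho(u)$ is the least $j\ge0$ such that $G^j(B_u)=\varnothing$, or $\infty$ if there is none. Safe nodes are exactly those of rank $0$, and doomed nodes have rank $\infty$. A mechanism is in $\GF^d$ iff its root has rank at most $d$.

\begin{lemma}\label{rank}
If $m$ and $M$ are the least and the greatest rank of a child of $u$, then $\rho(u)=\min\{M,m+1\}$. In particular, $m\le\rho(u)\le M$.
\end{lemma}
\begin{proof}
For a set $X$ of completions of $u$, let $X_\alpha$ be its section at action $\alpha$ of the next agent. If some section is empty, then $G(X)=\varnothing$. Otherwise, $G(X)_\alpha=G(X_\alpha)$ for all $\alpha$. Hence, for each finite $j\le m$, the sections of $G^j(B_u)$ are the sets $G^j(B_{u'})$ for the children $u'$ of $u$. If $M=m$, this gives $\rho(u)=m$. If $M>m$, then $G^m(B_u)$ is nonempty and has an empty section, so $\rho(u)=m+1$.
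\end{proof}

The next lemma restates the reduction of~\cite{jn26} in the form we need. A {\em $d$-prefix} is a sequence $Q_1\mathbf{x}_1\dots Q_k\mathbf{x}_k$ of quantifier blocks, exactly $d$ of which are existential. Adjacent blocks may be of the same type. Existential blocks, and only they, may be empty. Given a $d$-prefix and a Boolean formula $\phi$, let agent $c_i$ control $\mathbf{x}_i$ and, if $Q_i=\exists$, also a new variable $q_i$. Put
\begin{equation}\label{h}
h=\phi\wedge\bigwedge_{Q_i=\exists}q_i.
\end{equation}

\begin{lemma}\label{qbf}
Let $\Phi=Q_1\mathbf{x}_1\dots Q_k\mathbf{x}_k\,\phi$ be closed and let $c_1\prec\dots\prec c_k$. Then $(h,\prec)\in\GF^d$ iff $\Phi$ is true. If $Q_k=\exists$, then $(h,\prec)\in\DF$.
\end{lemma}
\begin{proof}
Consider a node $u$ at which all $q_i$ assigned so far equal $1$ and $j$ existential agents are yet to act. We show by backward induction that $\rho(u)\ge j$, with equality iff the remaining quantified formula is true. This is clear at the leaves.

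If a universal agent acts at $u$, then all children have rank at least $j$. By Lemma~\ref{rank}, $\rho(u)\ge j$, with equality iff all children have rank $j$. If an existential agent $c_i$ acts, then the children with $q_i=0$ are doomed. So $\rho(u)$ is one more than the least rank of a child with $q_i=1$. Thus $\rho(u)\ge j$, with equality iff some such child has rank $j-1$.

Finally, if $Q_k=\exists$, then $c_k$ can always cause a violation. So no earlier agent is ever responsible.
\end{proof}

\subsection{Diffusion is a Local Property}\label{local}

The first lemma of this section is close to Lemmas~7--9 of~\cite{jn25} and to the elected dictatorship theorem of~\cite{nt25diff}.

\begin{lemma}\label{tree}
\begin{enumerate}
\item $(f,\prec)\in\DF$ iff no node has both a safe and an open child.
\item $(f,\prec)\in\GDF$ iff $f$ is satisfiable and both $(f,\prec)$ and $(\neg f,\prec)$ are in $\DF$.
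\end{enumerate}
\end{lemma}
\begin{proof}
A deepest open node that extends a given open node has a safe child and a doomed child. This gives the following fact.
\begin{quote}
$(*)$ Each open node $u$ extends to a violation at which an agent who has not yet acted in $u$ is responsible.
\end{quote}

{\em Item 1.} Suppose that a node has a safe and an open child. Apply $(*)$ to the open child. The agent acting at the node is a second responsible agent at the resulting violation. Conversely, suppose that $a\prec b$ are both responsible at $s$. The node at which $a$ acts has a safe child. Its child along $s$ is open, because it extends both to $s$ and to a safe node.

{\em Item 2.} $(\Rightarrow):$ If $f$ were unsatisfiable, nobody would be responsible at any violation. Suppose that $(\neg f,\prec)\notin\DF$. By item~1, some node $u$ of $(f,\prec)$ has a doomed and an open child. An agent is responsible at a violation through the doomed child, and she must act at $u$ or earlier. She is then responsible at every violation through $u$. Applying $(*)$ to the open child gives diffusion, a contradiction.

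$(\Leftarrow):$ Let $s$ be a violation. The root is not doomed, so the first doomed node along $s$ has a parent $u$. By item~1 for $\neg f$, no child of $u$ is open. As $u$ is not doomed, it has a safe child. So the agent acting at $u$ is responsible.
\end{proof}

In particular, for non-constant $f$,
\begin{equation}\label{negation}
(f,\prec)\in\GDF\quad\text{iff}\quad(\neg f,\prec)\in\GDF.
\end{equation}

Safety of a node is a statement about all its completions. The next lemma shows that, for detecting diffusion, changes of one action at a time suffice.

\begin{definition}
A {\bf\em conflict} is a triple $(s,s',a)$ such that the profiles $s$ and $s'$ differ only in the action of $a$, $f(s)=1$, $f(s')=0$, no agent after $a$ is pivotal at $s$, and some agent after $a$ is pivotal at $s'$.
\end{definition}

\begin{lemma}\label{conflict}
A mechanism is in $\DF$ iff it has no conflict.
\end{lemma}
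\begin{proof}
$(\Leftarrow):$ Let $a\prec b$ be responsible at $s'$. Obtain $s$ from $s'$ by giving $a$ an action that leads to a safe node. No later agent is pivotal at $s$, while $b$ is pivotal at $s'$. So $(s,s',a)$ is a conflict.

$(\Rightarrow):$ Suppose that a mechanism in $\DF$ has a conflict $(s,s',a)$. Let $u$ be the node along $s$ just after $a$ acts. Its sibling along $s'$ is open, because a later agent is pivotal at $s'$. By Lemma~\ref{tree}, node $u$ is not safe.

The leaf $s$ is safe, so the first safe node along $s$ lies strictly below $u$. Let $b$ be the agent acting at its parent. Then $a\prec b$. This parent is not safe, so it has a child that is not safe. By Lemma~\ref{tree}, that child is doomed. Therefore, $b$ is pivotal at $s$, a contradiction.
\end{proof}

\begin{theorem}\label{verification}
On symbolic inputs with few actions, the sets $\DF$, $\GDF$, and $\GF^d$ are coNP-complete. Hardness holds for binary agents.
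\end{theorem}
\begin{proof}
With few actions, a conflict can be checked in polynomial time. So $\DF$ is in coNP by Lemma~\ref{conflict}.

Next, $s\in G(X)$ is witnessed by the membership in $X$ of $s$ and of one further profile for each agent and each of her actions. Iterating $d$ times gives a polynomial-size certificate for $G^d(B_f)\ne\varnothing$. Thus $\GF^d$, and hence $\GDF$, is in coNP.

For hardness, we reduce from the problem of whether $\phi$ is a tautology. For $\GF^d$ and $\GDF$, apply Lemma~\ref{qbf} with one universal block per variable, followed by $d$ empty existential blocks. For $\DF$, use $\phi\vee p\vee p'$, where the new agents $p$ and $p'$ act last. Both are responsible at every violation.
\end{proof}

\begin{theorem}\label{algorithm}
Given a table with $N$ entries, one can find an order that puts it in $\DF$, or report that none exists, in $O(N\log^3N)$ steps of a word RAM. The same holds for $\GDF$.
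\end{theorem}
\begin{proof}
For a set $S$ of agents and $a\in S$, call $(S,a)$ {\em forbidden} if there are profiles $s,s'$, differing only at $a$, such that
$$f(s)=1,\quad f(s')=0,\quad \Piv(s)\subseteq S,\quad \Piv(s')\not\subseteq S.$$
By Lemma~\ref{conflict}, an order is diffusion-free iff no initial segment forms a forbidden pair with its last agent.

An {\em $a$-line} is a maximal set of profiles that differ only at $a$. Scanning all lines gives all sets $\Piv(s)$ in $O(nN)$ steps. For each pair $(a,b)$ of distinct agents, mark $\Piv(s)$ whenever $f(s)=1$ and the $a$-line of $s$ contains a violation at which $b$ is pivotal. Then mark all supersets of the marked sets. This takes $O(N+n2^n)$ steps per pair. Now $(S,a)$ is forbidden iff $S$ is marked for $(a,b)$ for some $b\notin S$.

It remains to search for a path from $\varnothing$ to the set of all agents along the steps $S\setminus\{a\}\to S$ with $(S,a)$ not forbidden. This is the usual dynamic programme over subsets~\cite{hk62}. The total time is $O(n^2N+n^32^n)$, and $2^n\le N$. For $\GDF$, by Lemma~\ref{tree}, check that $f$ is satisfiable and exclude the forbidden pairs of both $f$ and $\neg f$.
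\end{proof}

\subsection{Combining Constraints}\label{combining}

Our reductions require a single order to pass many tests. The next construction merges the tests into one constraint. Its first property holds wherever the new agents are placed.

\begin{definition}
Let $\{f_t\}_{t\in\{0,1\}^\ell}$ be constraints with the same agents and actions. Their {\bf\em combination} $F$ has $2d+1$ new binary agents, called {\bf\em selectors}, for each of the $\ell$ coordinates. Its value is that of $f_t$, where each coordinate of $t$ is the majority vote of its selectors.
\end{definition}

\begin{lemma}\label{selection}
\begin{enumerate}
\item If $(F,\prec)\in\GF^d$, then $(f_t,\prec)\in\GF^d$ for all $t$.
\item The converse holds if the selectors act first.
\item If the selectors act first and every $f_t$ is non-constant with $(f_t,\prec)\in\GDF$, then $(F,\prec)\in\GDF$.
\end{enumerate}
\end{lemma}
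\begin{proof}
Fix $t$. Let $Z_j$ be the set of selector profiles that differ from the unanimous vote for $t$ in at most $j$ places. For any set $X$ of profiles of the original agents and any $j\ge1$,
$$Z_{j-1}\times G(X)\subseteq G(Z_j\times X).$$
Indeed, take $(z,s)$ in the left-hand side. A selector cannot avoid $Z_j\times X$, because changing only her action keeps the profile in this set. An original agent cannot avoid it, because she cannot avoid $X$ at $s$ and $z$ may stay unchanged.

Since $Z_d\times B_{f_t}\subseteq B_F$, monotonicity gives $Z_0\times G^d(B_{f_t})\subseteq G^d(B_F)$. This proves item~1. Item~2 follows from Lemma~\ref{rank}. In item~3, no selector is responsible because each $f_t$ has a violation, and the other agents are responsible exactly as in the selected $f_t$.
\end{proof}

The next lemma turns a test for $\GF$ into a test for $\GF^d$.

\begin{lemma}\label{veto}
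Let $V=y_1\wedge\dots\wedge y_{d-1}$, where the {\bf\em veto agents} $y_i$ are new binary agents. If $(f\wedge V,\prec)\in\GF^d$, then $(f,\prec)\in\GF$. The converse holds if the veto agents act first.
\end{lemma}
\begin{proof}
For the converse, apply Lemma~\ref{rank} along the path on which all veto agents choose $1$. For the first statement, it suffices to show, for one new agent $y$ in any position, that $(f\wedge y,\prec)\in\GF^{j+1}$ implies $(f,\prec)\in\GF^j$.

Let $X_0$ be the set of all profiles of $f$, and let $X_{i+1}=G^i(B_f)$ for $i\ge0$. Then $X_{i+1}\subseteq G(X_i)\subseteq X_i$. Writing the action of $y$ first, put
$$Y_i=(\{0\}\times X_i)\cup(\{1\}\times X_{i+1}).$$
We check that $Y_{i+1}\subseteq G(Y_i)$. Let $(\beta,s)\in Y_{i+1}$. Both $(0,s)$ and $(1,s)$ are in $Y_i$, so $y$ cannot avoid $Y_i$. Nor can any other agent, because $s\in G(X_{i+\beta})$ and $\{\beta\}\times X_{i+\beta}\subseteq Y_i$.

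As $Y_0=B_{f\wedge y}$, we obtain $\{0\}\times G^j(B_f)\subseteq Y_{j+1}\subseteq G^{j+1}(B_{f\wedge y})$.
\end{proof}

\subsection{Order Problem for Formulae}\label{symbolic}

One reduction gives all the lower bounds of this section.

\begin{lemma}\label{main}
Let $\Psi=\exists\mathbf{w}\,Q_1\mathbf{x}_1\dots Q_k\mathbf{x}_k\,\phi$ be a closed formula, where $Q_1\mathbf{x}_1\dots Q_k\mathbf{x}_k$ is a $d$-prefix. One can construct in polynomial time a symbolic constraint $F$ such that:
\begin{enumerate}
\item if $\Psi$ is true, then $F\in\Ord(\GF^d)$;
\item if $\Psi$ is true, $d=1$, and $Q_k=\exists$, then $F\in\Ord(\GDF)$;
\item if $\Psi$ is false, then $F\notin\Ord(\GF^d)$ and $F\notin\Ord(\DF)$.
\end{enumerate}
If the universal blocks of the $d$-prefix are single variables and its existential blocks are empty, then all agents of $F$ are binary.
\end{lemma}
\begin{proof}
Let $\mathbf{w}$ have $r\ge1$ variables. We may assume that $\phi$ is satisfiable under every valuation of $\mathbf{w}$. To ensure this, put a new block $\forall x_0$ at the start of the $d$-prefix, replace $\phi$ by $\phi\vee x_0$, and renumber the blocks. For $w\in\{0,1\}^r$, let $h_w$ be constraint~\eqref{h} with $w$ substituted for $\mathbf{w}$. Each $h_w$ is non-constant.

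Besides $c_1,\dots,c_k$, we use the following binary agents: {\em literals} $p_j^0,p_j^1$ for $j\le r$, veto agents $y_1,\dots,y_{d-1}$, {\em gates} $z_1,\dots,z_{d-1}$, and an agent $e$. In formulae, $c_i$ stands for one fixed variable of agent $c_i$. By the {\em chain} we mean the list $z_1,\dots,z_{d-1},c_1,\dots,c_k$. Define
\begin{align*}
A_{ab}&=(a\wedge b)\vee(\neg a\wedge e)&&\text{if $b$ directly follows $a$ in the chain},\\
L_j&=c_1\oplus(p_j^0\wedge p_j^1)&&\text{for }j\le r,\\
H_w&=h_w\oplus M_w&&\text{for }w\in\{0,1\}^r,
\end{align*}
where $\oplus$ is addition modulo two and
$$M_w=z_1\wedge\dots\wedge z_{d-1}\wedge(p_1^{w_1}\oplus\dots\oplus p_r^{w_r}).$$
Up to negation, $L_j$ is the power line example. The {\em tests} are all constraints $A_{ab}\wedge V$, $L_j\wedge V$, $H_w$, and their negations.

Index the tests by triples $(\sigma,i,w)$. Bit $\sigma$ says whether the test is negated. String $i$, of logarithmic length, names one of the tests $A_{ab}\wedge V$ and $L_j\wedge V$, and every other value of $i$ names $H_w$. At least one value is reserved for $H_w$. Let $F$ be the combination of this family.

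The formula $H_w$ is written only once, with the bits of $w$ replaced by majority votes and with $p_j^{w_j}$ written as $(w_j\wedge p_j^1)\vee(\neg w_j\wedge p_j^0)$. Parity has formulae of quadratic size. So $F$ can be constructed in polynomial time. The statement about binary agents is clear.

\begin{claim}
Items 1 and 2 hold.
\end{claim}
\begin{proof-of-claim}
Let $w^*$ witness the truth of $\Psi$. Use the order
$$\text{selectors},\ \text{veto agents},\ z_1,\dots,z_{d-1},\ (p_j^{w_j^*})_{j\le r},\ c_1,\dots,c_k,\ (p_j^{1-w_j^*})_{j\le r},\ e.$$
All tests are non-constant. By Lemma~\ref{selection}, it suffices to show that under this order each test is in $\GF^d$, and that it is in $\GDF$ under the assumptions of item~2.

At a violation of $A_{ab}$, the only responsible agent is $b$ if $a=1$, and $e$ if $a=0$. At a violation of $L_j$, it is $c_1$ if the earlier literal chose $0$, and the later literal otherwise. So $A_{ab}$ and $L_j$ are in $\GDF$, and their conjunctions with $V$ are in $\GF^d$ by Lemma~\ref{veto}. If $d=1$, then $V$ is empty and the negated tests are in $\GDF$ by~\eqref{negation}. If $d>1$, then the negated tests are in $\GF$, because $y_1$ satisfies them by choosing $0$.

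Let $w\ne w^*$. The last literal occurring in $M_w$ acts after $c_k$. If all gates choose $1$, this literal can give $H_w$ either value. From that node on, she is the only responsible agent at each violation of $H_w$ or of $\neg H_w$, and the node has rank $1$ in both cases. There are $d-1$ gates, so both tests are in $\GF^d$ by Lemma~\ref{rank}. If $d=1$, there are no gates and both tests are in $\GDF$.

Let $w=w^*$. Then $M_w$ is determined before $c_1$ acts, and the remaining constraint is $h_w$ or $\neg h_w$. The former is in $\GF^d$ by Lemma~\ref{qbf}. The latter is in $\GF$, because an existential agent satisfies it by choosing $q_i=0$. By Lemma~\ref{rank}, $H_w$ and $\neg H_w$ are in $\GF^d$. Under the assumptions of item~2, both $h_w$ and $\neg h_w$ are in $\GDF$ by Lemma~\ref{qbf} and~\eqref{negation}. Both have violations, so no literal is responsible. Hence $H_w$ and $\neg H_w$ are in $\GDF$.
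\end{proof-of-claim}

\begin{claim}\label{shape}
If $(F,\prec)\in\GF^d$, then the agents of the chain act in the listed order, and there is $w$ such that $p_j^{w_j}\prec c_1$ for all $j\le r$.
\end{claim}
\begin{proof-of-claim}
By Lemmas~\ref{selection} and~\ref{veto}, all $A_{ab}$ and $L_j$ are in $\GF$ under $\prec$.

Consider a violation of $A_{ab}$ with $a=1$ and $b=e=0$. Only $b$ is pivotal, so $b$ is responsible. If $b\prec a$, then any action of $b$ could be completed to a violation with $a=e=0$. Thus, $a\prec b$.

Consider a violation of $L_j$ with $c_1=p_j^0=p_j^1=0$. Only $c_1$ is pivotal, so $c_1$ is responsible. If both literals acted after $c_1$, they could cause a violation by copying her value. Thus, at least one of them precedes $c_1$.
\end{proof-of-claim}

\begin{claim}\label{sound}
If $\Psi$ is false, then $F\notin\Ord(\GF^d)$.
\end{claim}
\begin{proof-of-claim}
Suppose that $(F,\prec)\in\GF^d$ and take $w$ from Claim~\ref{shape}. By Lemma~\ref{selection}, $(H_w,\prec)\in\GF^d$. Keep only the agents of $M_w$ and $c_1,\dots,c_k$. The former act first, in some order. Consider a node at which they have just finished. If $M_w=0$, the remaining constraint is $h_w$, and the rank is at least $d+1$ by Lemma~\ref{qbf}. If $M_w=1$, it is $\neg h_w$, and the rank is at least $1$ because $h_w$ is satisfiable.

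Call the $d-1$ gates and the last literal of $M_w$ {\em special}. At her turn, each special agent has an action that forces $M_w=0$. By Lemma~\ref{rank}, this action leads to a node of rank at least $d+1$.

We show by backward induction that a node in this initial part, with $i$ special agents yet to act, has rank at least $i+1$. The nodes at the end of the part were treated above. If the next agent is not special, the bound passes from the children to the parent by Lemma~\ref{rank}. If she is special, the same lemma gives rank at least $\min\{d+1,i+1\}=i+1$. So the root has rank at least $d+1$, a contradiction.
\end{proof-of-claim}

It remains to treat $\DF$. Exchanging the two actions of every selector of the bit $\sigma$ turns $F$ into $\neg F$. Hence, $F$ is satisfiable, and $(F,\prec)\in\DF$ implies $(\neg F,\prec)\in\DF$. By Lemma~\ref{tree}, every diffusion-free order for $F$ is therefore gap-free. Item~3 now follows from Claim~\ref{sound}.
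\end{proof}

\begin{theorem}\label{hierarchy}
For symbolic constraints, $\Ord(\DF)$ and $\Ord(\GDF)$ are $\Sigma_3$-complete, and $\Ord(\GF^d)$ is $\Sigma_{2d+2}$-complete for each fixed $d\ge1$. On inputs with few actions, all these sets are $\Sigma_2$-complete, and hardness holds for binary agents.
\end{theorem}
\begin{proof}
For membership, guess an order and verify it. The sets $\DF$ and $\GDF$ are in $\Pi_2$~\cite{jn25}, and $\GF^d$ is in $\Pi_{2d+1}$~\cite{jn26}. With few actions, use Theorem~\ref{verification}.

Truth of quantified Boolean formulae with $j$ alternating blocks, the first existential, is $\Sigma_j$-complete~\cite{s76,w76}. Apply Lemma~\ref{main} to $\exists\mathbf{w}\forall\mathbf{x}_1\exists\mathbf{x}_2\,\phi$ for $\Ord(\DF)$ and $\Ord(\GDF)$, and to
$$\exists\mathbf{w}\forall\mathbf{x}_1\exists\mathbf{x}_2\dots\exists\mathbf{x}_{2d}\forall\mathbf{x}_{2d+1}\,\phi$$
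for $\Ord(\GF^d)$. For binary agents, start from $\exists\mathbf{w}\forall\mathbf{x}\,\phi$, split $\mathbf{x}$ into single variables, and append $d$ empty existential blocks. Take $d=1$ for $\DF$ and $\GDF$.
\end{proof}

\subsection{Order Problem for Tables}\label{tables}

We now show that Theorem~\ref{algorithm} is unlikely to extend to gap-freeness. For an order on a set $A$, let $\pred(a)$ be the set of members of $A$ that precede $a$.

\begin{definition}
An {\bf\em order clause} on $A$ assigns to each $a\in A$ a family $\mathcal{U}_a$ of subsets of $A$, possibly empty, that is closed under supersets. An order {\bf\em satisfies} it if $\pred(a)\in\mathcal{U}_a$ for some $a$.
\end{definition}

The statement $b\prec a$ is an order clause. So is any disjunction of order clauses, by taking unions of the families.

Given an order clause, treat the members of $A$ and a new agent $e$ as binary agents. For a profile, let $Z$ be the set of members of $A$ who choose $0$. Define a constraint $g$ by
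$$g=1\quad\text{iff}\quad\text{there is $a\in A\setminus Z$ such that $Z\in\mathcal{U}_a$ or $e=1$}.$$

\begin{lemma}\label{clause}
If $(g,\prec)\in\GF$, then the induced order on $A$ satisfies the order clause. The converse holds if $e$ acts last.
\end{lemma}
\begin{proof}
Suppose that the clause is not satisfied. The all-zero profile is a violation at which $e$ is not pivotal. An agent $a\in A$ could be responsible at it only by virtue of action $1$. Let $a$ and all later members of $A$ choose $1$, and let everyone else choose $0$. Then $Z=\pred(a)$. For each $b\in A\setminus Z$, we have $Z\subseteq\pred(b)\notin\mathcal{U}_b$, so $Z\notin\mathcal{U}_b$. This profile is thus a violation. Hence, nobody is responsible at the all-zero profile.

Conversely, let $\pred(a)\in\mathcal{U}_a$ and let $e$ act last. At a violation with $Z\ne A$, agent $e$ is responsible. At a violation with $Z=A$, agent $a$ is responsible. Had she chosen $1$, the resulting set $Z$ would have contained $\pred(a)$ and so belonged to $\mathcal{U}_a$.
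\end{proof}

An order of $n$ agents carries about $n\log n$ bits. The next lemma makes almost all of them available to order clauses. Values are stored as sums of labels of the agents who have acted, as in the linear write-once codes of~\cite{rs82}.

\begin{lemma}\label{encoding}
For a CNF formula $\psi$ with $v$ variables and $m$ clauses, one can construct $m+v^{O(1)}$ order clauses on a set $A$ of size $(1+o(1))v/\log v$ such that some order satisfies all of them iff $\psi$ is satisfiable. Membership in their families is decidable in time polynomial in $v$ and $m$.
\end{lemma}
\begin{proof}
Let $b$ be the largest integer with $2^bb^6\le v$. Then $b=(1-o(1))\log v$, and by padding we assume that $b\ge5$. Put $t=\lceil v/b^2\rceil$ and $\mu=t/2^b\ge b^4$. Adding unused variables, arrange the variables into vectors $x_{j,i}\in\mathbb{F}_2^b$, where $1\le j\le t$ and $1\le i\le b$.

Set $A$ consists of {\em markers} $r_1,\dots,r_t$ and disjoint {\em groups} $C_0,\dots,C_b$. For each label in $\mathbb{F}_2^b$, each group has $\lceil(1+1/b)\mu\rceil$ agents with this label. Thus,
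$$bt\le|A|\le t+(b+1)\big((1+1/b)t+2^b\big),$$
and both bounds are $(1+o(1))v/\log v$.

For each $j\le t$ and any distinct $a,a'$ from the same group, include the {\em spacing clause}
$$a\prec r_{j-1}\ \vee\ a'\prec r_{j-1}\ \vee\ r_j\prec a\ \vee\ r_j\prec a'.$$
For $j=1$, omit the first two disjuncts. These clauses say that $\pred(r_1)$ and each set $\pred(r_j)\setminus\pred(r_{j-1})$ contain at most one member of each group.

Let $P_{j,i}=\pred(r_j)\cap(C_0\cup C_i)$. A literal of $\psi$ asserts that some coordinate of some $x_{j,i}$ has a value $\beta$. Translate it into the condition
\begin{quote}
$|P_{j,i}|>2j$, or $|P_{j,i}|=2j$ and the sum of the labels in $P_{j,i}$ has value $\beta$ in this coordinate.
\end{quote}
This condition is preserved when $\pred(r_j)$ grows. So the translation turns each clause of $\psi$ into an order clause, which we also include.

$(\Rightarrow):$ Suppose that an order satisfies all the order clauses. By the spacing clauses and induction on $j$, we have $|P_{j,i}|\le2j$. Let $x_{j,i}$ be the sum of the labels in $P_{j,i}$. Every literal whose translation holds is true under this assignment. So the assignment satisfies $\psi$.

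$(\Leftarrow):$ Take a satisfying assignment, and put $x_{j,0}=x_{0,i}=0$ for all $i,j\ge0$. Choose $\sigma_1,\dots,\sigma_t\in\mathbb{F}_2^b$ independently and uniformly. Build the order in $t$ stages. At stage $j$, append from each group $C_i$, $0\le i\le b$, one unused agent with label
$$\sigma_j+x_{j,i}+x_{j-1,i},$$
and then append $r_j$. Put the remaining agents at the end.

For a fixed group and label, the number of agents requested is binomial with mean $\mu$. By the Chernoff bound, it exceeds $(1+1/b)\mu$ with probability at most $\exp(-\mu/(3b^2))\le\exp(-b^2/3)$. Since $(b+1)2^b\exp(-b^2/3)<1$ for $b\ge5$, some choice of $\sigma_1,\dots,\sigma_t$ allows all requests to be met.

The resulting order satisfies the spacing clauses, and $|P_{j,i}|=2j$. In the sum of the labels in $P_{j,i}$, each of $\sigma_1,\dots,\sigma_j$ occurs twice and the other terms telescope to $x_{j,i}$. So the translated clauses hold as well.
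\end{proof}

\begin{lemma}\label{reduction}
For a CNF formula $\psi$ with $v$ variables and $m$ clauses, one can compute in time $2^n(v+m)^{O(1)}$ the table of a constraint $F$ with
$$n=(1+o(1))\frac{v}{\log v}+O(\log m)$$
binary agents such that $F\in\Ord(\GF^d)$ iff $\psi$ is satisfiable.
\end{lemma}
\begin{proof}
For each order clause of Lemma~\ref{encoding}, form the test $g\wedge V$. All tests share the agent $e$ and the veto agents. Repeat tests until their number is a power of two, and let $F$ be their combination. It has $O(\log(m+v))$ selectors, and each entry of its table is computable in polynomial time.

If $(F,\prec)\in\GF^d$, then by Lemmas~\ref{selection}, \ref{veto}, and~\ref{clause} the induced order on $A$ satisfies all the order clauses. Conversely, given such an order on $A$, place the selectors and then the veto agents before it, and $e$ after it. The same three lemmas put $F$ in $\GF^d$ under this order.
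\end{proof}

\begin{theorem}\label{lower}
Fix $d\ge1$ and consider $\Ord(\GF^d)$ on tables with $N$ entries and binary agents.
\begin{enumerate}
\item It is not decidable in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$.
\item If it is decidable in time $O(N^{c\log\log N})$ for a constant $c>0$, then satisfiability of CNF formulae with $v$ variables and $2^{o(v/\log v)}$ clauses, of any width, is decidable in time $2^{(c+o(1))v}$.
\end{enumerate}
\end{theorem}
\begin{proof}
{\em Item 1.} Deciding whether a graph with $U$ vertices has a clique of size $k$ is $\mathrm{W}[1]$-complete with parameter $k$~\cite{df95}. Assume that $k\ge2$. If $k>\log\log U$, then exhaustive search takes time bounded by a function of $k$.

Otherwise, use the standard binary encoding. Name each of the $k$ vertices by $\ell=\lceil\log U\rceil$ variables. For any two of the $k$ positions and any two strings that do not name adjacent vertices, include one clause that excludes this choice. Then $v=k\ell$ and $m\le4k^2U^2$. Since $k\le\log\ell$, we have $v/\log v\le\ell$. So Lemma~\ref{reduction} gives $n=O(\log U)$, with a constant independent of $k$, and produces the table in time polynomial in $U$. A polynomial-time algorithm for $\Ord(\GF^d)$ would therefore make the clique problem fixed-parameter tractable.

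{\em Item 2.} Lemma~\ref{reduction} gives $n=(1+o(1))v/\log v$ and takes time $2^{o(v)}$. With $N=2^n$, we have $N^{c\log\log N}=2^{cn\log n}=2^{(c+o(1))v}$.
\end{proof}

\section{Conclusion}

For constraints given by formulae, deciding whether a suitable order exists is complete for the level of the polynomial hierarchy just above verification. This holds for diffusion, for the gap of every fixed degree, and for gap and diffusion together. It remains true with two actions per agent, where verification itself falls to coNP.

For tables, gap and diffusion behave differently. Diffusion can be detected from a single initial segment of the order and its last agent, so an order with exactly one responsible agent at each violation can be found in near-linear time whenever it exists. A gap depends on many initial segments at once, and, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, no polynomial-time algorithm decides whether some order removes it. We have not considered mechanisms in which the next agent is chosen in response to earlier actions, and we leave their design problem open.

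\begin{thebibliography}{99}
\bibitem{jn25} J.~Jiang, P.~Naumov, Responsibility gap and diffusion in sequential decision-making mechanisms, arXiv:2507.02582 (2025).
\bibitem{nt25gap} P.~Naumov, J.~Tao, Responsibility gap in collective decision making, in: Proceedings of IJCAI, 2025.
\bibitem{nt25diff} P.~Naumov, J.~Tao, Diffusion of responsibility in collective decision making, arXiv:2506.07935 (2025).
\bibitem{mn26} S.~Mohsen, P.~Naumov, Peer oversight in collective decision making, arXiv:2608.28754 (2026).
\bibitem{s24} Q.~Shi, Responsibility in extensive form games, in: Proceedings of AAAI, 2024.
\bibitem{jn26} J.~Jiang, P.~Naumov, Higher-order responsibility, Proceedings of AAAI 40~(42) (2026) 35545--35552.
\bibitem{kg12} E.~J. Kim, D.~Gon\c{c}alves, On exact algorithms for Permutation CSP, arXiv:1203.2801 (2012).
\bibitem{j26} K.~Jansen, Precedence constraint scheduling on a fixed number of machines, arXiv:2611.09392 (2026).
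\bibitem{rs82} R.~L. Rivest, A.~Shamir, How to reuse a ``write-once'' memory, Information and Control 55 (1982) 1--19.
\bibitem{hk62} M.~Held, R.~M. Karp, A dynamic programming approach to sequencing problems, Journal of SIAM 10 (1962) 196--210.
\bibitem{s76} L.~J. Stockmeyer, The polynomial-time hierarchy, Theoretical Computer Science 3 (1976) 1--22.
\bibitem{w76} C.~Wrathall, Complete sets and the polynomial-time hierarchy, Theoretical Computer Science 3 (1976) 23--33.
\bibitem{df95} R.~G. Downey, M.~R. Fellows, Fixed-parameter tractability and completeness II: On completeness for W[1], Theoretical Computer Science 141 (1995) 109--131.
\end{thebibliography}

\end{document}
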